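\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defin}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\title{Long Random Stepsizes Accelerate Gradient-Descent-Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shugart and Altschuler showed that plain gradient-descent-ascent (GDA) converges on smooth convex-concave problems once negative stepsizes are allowed. Their randomized schedule makes the expected squared gradient norm $O(1/T)$ at the best of $T$ iterates, and they asked whether this rate can be accelerated. We show that it can. There is an absolute constant $c>0$ and a single random stepsize sequence for which the $T$-th iterate of GDA has expected squared gradient norm $O(1/T^{1+c})$, for every $T$ and every smooth convex-concave problem with a saddle point. The schedule is drawn in advance and depends only on the smoothness parameter. The bound is dimension-free and needs no further regularity.

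The main ingredient is one very long step, forward in one variable and backward in the other, followed by many short steps in which the lagging variable catches up. We prove that this maneuver acts as a long implicit step, with an error controlled by the amount that a proximal step would lower the squared gradient norm. The surrounding iterations realize this decrease and so pay for the error. This allows a recursion in which doubling the number of iterations multiplies the progress by a fixed factor greater than two.
\end{abstract}

\section{Introduction}

We study unconstrained min-max problems
\[
\min_{x\in\R^{d_x}}\ \max_{y\in\R^{d_y}}\ f(x,y),
\]
where $f$ is convex in $x$, concave in $y$, and $L$-smooth. Our subject is the simplest first-order method for such problems, gradient-descent-ascent (GDA):
\begin{equation}\label{eq:gda}
x_{t+1}=x_t-\alpha_t\nabla_xf(x_t,y_t),\qquad
y_{t+1}=y_t+\beta_t\nabla_yf(x_t,y_t).
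\end{equation}
The only state that GDA keeps is the iterate $z_t=(x_t,y_t)$, and its only parameters are the scalars $\alpha_t,\beta_t$.

With non-negative stepsizes, GDA fails already for $f(x,y)=xy$. Shugart and Altschuler~\cite{SA} discovered that signed stepsizes repair this. For general smooth convex-concave $f$ with a saddle point $z^*$, their randomized \emph{slingshot} schedule satisfies~\cite[Theorem 4.4]{SA}
\begin{equation}\label{eq:old}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(z_{2t})\|^2\lesssim\frac{L^2\|z_0-z^*\|^2}{T}.
\end{equation}
For quadratic $f$ they obtain the optimal rate $O(1/T^2)$, but that argument requires $\nabla f$ to be linear. They leave open whether any stepsizes improve on~\eqref{eq:old} for the whole class.

\subsection{Contribution: GDA can beat the rate $1/T$}

We answer this question positively, under the same assumptions as~\eqref{eq:old}. Our main result, Theorem~\ref{thm:main}, gives absolute constants $c,C>0$ and one infinite random stepsize sequence such that
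\begin{equation}\label{eq:new}
\E\|\nabla f(z_T)\|^2\le\frac{C\,L^2\|z_0-z^*\|^2}{T^{1+c}}\qquad\text{for every }T\ge1.
\end{equation}
The rate is polynomially faster than~\eqref{eq:old}, and it holds for the last iterate at every time. The stepsizes depend neither on the horizon nor on the observed gradients. Plain GDA is therefore asymptotically faster in the worst case than constant-stepsize extragradient, whose last-iterate rate is $\Theta(1/T)$~\cite{GLG,GPDO}. Table~\ref{tab} gives a comparison. Under an error bound with condition number $\kappa$, the same construction gives linear convergence with a subquadratic dependence on $\kappa$ (Corollary~\ref{cor:eb}).

The constant $c$ produced by our proof is small, and we neither optimize nor evaluate it. What the theorem settles is that the optimal exponent for GDA is strictly larger than $1$. It does not reach the exponent $2$ that is attainable by changing the algorithm~\cite{YR}.

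\begin{table}[t]
\centering\small
\caption{Rates for $\|\nabla f\|^2$ on smooth convex-concave problems with $L=\|z_0-z^*\|=1$. The two upper bounds for GDA hold in expectation.}\label{tab}
\medskip
\begin{tabular}{l|l|l|l}
\textbf{Algorithm}&\textbf{Rate}&\textbf{Iterate}&\textbf{Reference}\\\hline
GDA, slingshot schedule&$O(1/T)$&best&\cite{SA}\\
GDA, any bounded schedule&$\Omega(1/T)$&best or last&Proposition~\ref{prop:lb}\\
\textbf{GDA, nested slingshot schedule}&$\boldsymbol{O(1/T^{1+c})}$&\textbf{last}&Theorem~\ref{thm:main}\\\hline
Extragradient, optimistic GDA&$O(1/T)$&last&\cite{GLG,GTG,COZ}\\
Anchored GDA&$O(1/T)$&last&\cite{Sur}\\
Extra anchored gradient&$O(1/T^2)$&last&\cite{YR}
\end{tabular}
\end{table}

\subsection{Nested slingshot schedules}\label{ssec:schedule}

Normalize $L=1$; for general $L$, divide all stepsizes by $L$. Let $\tau\in(0,\frac12]$ be a small absolute constant. The schedule is assembled from two pieces. Each use of either piece draws a fresh uniformly random sign $\sigma\in\{\pm1\}$.

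\paragraph{Short slingshots.} A \emph{short slingshot} consists of five GDA steps with stepsizes
\begin{equation}\label{eq:short}
(\alpha,\beta)=\tfrac\tau5(1,1),\quad\tfrac\tau5(1,1),\quad\tfrac\tau5(1,1),\quad\tfrac\tau5(-2\sigma,2\sigma),\quad\tfrac\tau5(2+2\sigma,2-2\sigma).
\end{equation}
This is a variant of the random two-step schedule of~\cite{SA}. It is arranged so that the stepsizes of each variable always sum to $\tau$, and so that the backward step does not undo all of the preceding forward steps. Running it \emph{at speeds $(a,b)$} means multiplying each $\alpha$ by $a$ and each $\beta$ by $b$. The default speeds are $(1,1)$.

\paragraph{Long slingshots.} The \emph{long slingshot} $\sL_n$ has $15n+1$ steps, in the following order.
\begin{itemize}
\item \underline{Stage 1:} $n$ short slingshots.
\item \underline{Kick:} one step with $(\alpha,\beta)=(-\sigma h,\sigma h)$, where $h=n\tau/2$.
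\item \underline{Stage 2:} $n$ short slingshots at speeds $(1+\frac\sigma2,1-\frac\sigma2)$, where $\sigma$ is the sign of the kick.
\item \underline{Stage 3:} $n$ short slingshots.
\end{itemize}
The stepsizes of each variable always sum to $\ell=3n\tau$.

\paragraph{Nesting.} Starting from a run $\sB_0$ of short slingshots, we set $\sB_{k+1}=(\sB_k,\sL_{n_k},\sB_k)$ for a geometrically growing sequence $n_k$. The final schedule strings together copies of these blocks; see Definition~\ref{def:schedule}.

\subsection{Why nesting accelerates}

This subsection is informal. On $f(x,y)=\mu xy$, a GDA step is a linear map with determinant $1+\alpha\beta\mu^2$. The kick therefore shrinks areas by the factor $1-h^2\mu^2$, although it distorts lengths at first order in $h\mu$. If $h\mu\ll1$, stage 2 removes the distortion and leaves the contraction. So $O(h)$ iterations accomplish what would take order $h^2$ iterations with bounded stepsizes.

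The danger comes from directions in which the gradient varies quickly, because the kick can amplify these by a factor of order $h$. For nonlinear $\nabla f$ there is no eigenbasis that separates slow directions from fast ones. Our substitute is the scalar
\[
\cE=\|\nabla f(z)\|^2-\|\nabla f(J_\ell z)\|^2,
\]
where $J_\ell z$ is the result of an exact proximal step of length $\ell$. We show that the errors made by a long slingshot started at $z$ are $O(\ell^2\cE)$ in squared distance. In particular it ends near $J_\ell z$, although the gradient at its endpoint may be large.

Say that a schedule has \emph{strength} $H$ if it lowers the squared distance to a saddle point by about $H$ times its final squared gradient norm. We maintain a version of this property that applies to every comparison point, stationary or not. Now put a long slingshot between two schedules of strength $H$, where $H$ is a large constant times $\ell^2$. Comparing with $J_\ell z$ shows that the squared gradient norm after the second schedule is lower, by at least $\cE/2$, than it was after the first. The first schedule thus made $H\cE/2$ more progress than we need to credit to it, and this surplus covers the error $O(\ell^2\cE)$. The combination has strength $2H+\Omega(\ell^2)=(2+\Omega(1))H$, while its length is essentially doubled.

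\subsection{Related work}

\paragraph{Stepsizes in min-max optimization.} The closest work is~\cite{SA}. We take from it the idea of moving the two variables in opposite directions with a random sign. That paper also suggests silver stepsizes as a possible route to acceleration. Wu, Zheng, Cai, and Luo~\cite{WZCL} accelerate extragradient using power-law stepsizes, and come arbitrarily close to the optimal exponent when its two stepsizes may differ. Their results are for biaffine objectives. Like the quadratic results of~\cite{SA}, they rest on a spectral decomposition.

\paragraph{Methods that modify GDA.} Extragradient and optimistic GDA have last-iterate rate $O(1/T)$~\cite{GLG,GTG,COZ}, as does GDA with anchoring~\cite{Sur}. Alternating GDA with negative momentum has $O(1/\eps)$ iteration complexity on convex-concave problems~\cite{SWA}. Combining anchoring with extragradients gives $O(1/T^2)$, which is optimal among first-order methods~\cite{YR}. All of these methods store more than the current iterate.

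\paragraph{Long steps in convex minimization.} Gradient descent can be polynomially accelerated by stepsizes alone, as shown by Altschuler and Parrilo~\cite{AP} and by Grimmer, Shu, and Wang~\cite{GSW1}. Our pattern ``block, long step, block'' comes from the silver schedule~\cite{AP}. Analyzing such a pattern through an inequality that is preserved under joining is the approach of~\cite{GSW2,ZJ}. Repeating blocks to obtain a guarantee at all times follows~\cite{ZLDC}. Those analyses measure progress by the objective value, which is not available as a measure of progress here.

\paragraph{Inexact proximal methods.} Our implicit steps are randomized relatives of the hybrid proximal extragradient steps of Solodov and Svaiter~\cite{SS}. Lemma~\ref{lem:model}(c) is in the spirit of the transportation formula for enlargements of monotone operators~\cite{BSS}, but it averages the two variables with different weights.

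\section{Preliminaries}

\subsection{Min-max optimization}

Throughout, $f$ is convex-concave and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. We take $L=1$ unless stated otherwise. Write
\[
F=(F_x,F_y)=(\nabla_xf,-\nabla_yf),\qquad Q(z)=\|F(z)\|^2=\|\nabla f(z)\|^2.
\]
Subscripts $x,y$ denote the two blocks of a vector, so a GDA step subtracts $(\alpha F_x,\beta F_y)$. Saddle points are exactly the zeros of $F$. For a random vector, $\Var z=\E\|z-\E z\|^2$. The symbols $\lesssim$, $O(\cdot)$, and $C$ hide absolute constants, which may change from line to line.

For $z=(x,y)$ and $w=(u,v)$, convexity-concavity gives
\begin{equation}\label{eq:cc}
\ip{F(w)}{z-w}\le f(x,v)-f(u,y)\le\ip{F(z)}{z-w}.
\end{equation}
Thus $F$ is monotone, and the proximal map $J_\ell=(I+\ell F)^{-1}$ is defined everywhere for each $\ell>0$~\cite{Minty}. If $g=F(J_\ell z)$, then $z-J_\ell z=\ell g$ and
\begin{equation}\label{eq:E}
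\cE_\ell(z):=Q(z)-Q(J_\ell z)=\|F(z)-g\|^2+2\ip{F(z)-g}{g}.
\end{equation}
Both terms on the right are non-negative, the second by monotonicity.

We call $G$ an \emph{$\eps$-gradient at $z=(x,y)$} if
\begin{equation}\label{eq:epsgrad}
f(x,v)-f(u,y)\le\ip G{z-w}+\eps\qquad\text{for all }w=(u,v).
\end{equation}
This forces $\eps\ge0$. By~\eqref{eq:cc}, $F(z)$ is a $0$-gradient at $z$, and every $\eps$-gradient satisfies
\begin{equation}\label{eq:epsmon}
\ip{G-F(w)}{z-w}\ge-\eps\qquad\text{for all }w.
\end{equation}

\subsection{Bounded stepsizes cannot accelerate}

A quantitative version of the determinant argument in~\cite[Lemma 2.1]{SA} shows that~\eqref{eq:new} requires the products $\alpha_t\beta_t$ to be unbounded below.

\begin{prop}[Barrier for bounded stepsizes]\label{prop:lb}
Let $M,T\ge1$. There is an $L$-smooth bilinear problem and an initialization $z_0\ne z^*$ such that every schedule with $\alpha_t\beta_t\ge-M/L^2$ for all $t$ satisfies
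\[
\min_{t\le T}\|\nabla f(z_t)\|^2\ge\frac{L^2\|z_0-z^*\|^2}{4MT}.
\]
\end{prop}
\begin{proof}
Take $f=\mu\ip xy$ on $\R^2\times\R^2$ with $\mu^2=L^2/(2MT)$, and start from $x_0=(1,0)$, $y_0=(0,1)$. Let $P_t$ be the $2\times2$ matrix with rows $x_t,y_t$. Each step multiplies $\det P_t$ by $1+\alpha_t\beta_t\mu^2\ge1-\frac1{2T}$. Hence $\|z_t\|^2=\|P_t\|_F^2\ge2\det P_t\ge1$ for $t\le T$. Finally, $\|\nabla f(z_t)\|^2=\mu^2\|z_t\|^2$ and $\|z_0-z^*\|^2=2$.
\end{proof}

\subsection{Implicit steps}

We will view slingshots as inexact versions of the implicit update $z'=z-mF((1-\theta)z+\theta z')$.

\begin{defin}[Implicit step]
A random point $z'$ is an \emph{implicit step} from $z$ with duration $m$, parameter $\theta$, and error $R$ if its \emph{direction} $G=(z-\E z')/m$ is an $\eps$-gradient at a point $\bar z=z-\theta mG+\xi$, where
\[
\Var z'+\|\xi\|^2+m\eps\le R.
\]
\end{defin}

When $\theta>\frac12$, such a step makes progress proportional to $m^2$. We measure this against a moving comparison point $w$, using the shifted squared distance
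\[
\Phi(z,w)=\|z-w-\tfrac\tau2F(w)\|^2.
\]

\begin{lemma}[Progress of an implicit step]\label{lem:implicit}
For each $w$ and $m\ge\tau$ there is a point $w'$ with $Q(w')\le Q(w)$ such that the following holds. If $z'$ is an implicit step from $z$ with duration $m$, parameter $\theta\ge\frac{13}{25}$, error $R$, and direction $G$, then, with $\eta=(\theta-\frac12)m^2$,
\[
\E\Phi(z',w')+\eta\|G\|^2\le\Phi(z,w)+\eta Q(w)+\frac{m^2-\tau^2}4\bigl(Q(w)-Q(w')\bigr)+50R.
\]
\end{lemma}
\begin{proof}
Let $w'=J_{m/2}(w-\frac m2F(w))$. Then $w-w'=\frac m2(F(w)+F(w'))$, so
\[
0\le\ip{F(w)-F(w')}{w-w'}=\tfrac m2\bigl(Q(w)-Q(w')\bigr).
\]
Put $\nu=\frac12-\frac\tau{2m}\in[0,\frac12]$, $\bar w=(1-\nu)w+\nu w'$, and $B=(1-\nu)F(w)+\nu F(w')$. Then $\|B\|^2\le Q(w)$. Substitution gives $w+\frac\tau2F(w)=\bar w+\frac m2B$ and $w'+\frac\tau2F(w')=\bar w-\frac m2B$. Therefore
\begin{align*}
\E\Phi(z',w')-\Phi(z,w)&=\Var z'-2m\ip{G-B}{z-\tfrac m2G-\bar w}\\
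&=\Var z'-2m\ip{G-B}{\bar z-\bar w}-2\eta\ip{G-B}G+2m\ip{G-B}\xi.
\end{align*}
Averaging~\eqref{eq:epsmon} at $w$ and $w'$ with weights $1-\nu$ and $\nu$ yields
\[
-2m\ip{G-B}{\bar z-\bar w}\le2m\eps+\nu(1-\nu)m^2\bigl(Q(w)-Q(w')\bigr),
\]
where $\nu(1-\nu)m^2=(m^2-\tau^2)/4$. To finish, use $2\ip{G-B}G=\|G\|^2-\|B\|^2+\|G-B\|^2$ and $2m\ip{G-B}\xi\le\eta\|G-B\|^2+50\|\xi\|^2$.
\end{proof}

\section{Acceleration on convex-concave problems}\label{sec:main}

We first specify the schedule. The absolute constant $\tau$ is fixed by Lemmas~\ref{lem:short} and~\ref{lem:long}. The absolute constants $A,C_*\ge1$ are then fixed by Lemma~\ref{lem:join}.

\begin{defin}[Nested slingshot schedule]\label{def:schedule}
Let $\sB_0$ consist of $j_0=\lceil200C_*/\tau^4\rceil$ short slingshots, and let $H_0=j_0\tau^2/50$. For $k\ge0$ define
\[
n_k=\Bigl\lfloor\sqrt{H_k/C_*}\Bigr\rfloor,\qquad\sB_{k+1}=(\sB_k,\sL_{n_k},\sB_k),\qquad H_{k+1}=2H_k+\tau^2\Bigl(\frac{n_k^2}8+\frac{11n_k}{200}\Bigr).
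\]
Let $T_k$ be the length of $\sB_k$. The schedule runs in phases $k=0,1,2,\dots$. Phase $k$ draws $U_k$ uniformly from $\{0,\dots,3^k-1\}$, pauses for $U_kT_k$ iterations by using zero stepsizes, and then runs $3^k$ copies of $\sB_k$. All random choices are independent, including those in different copies of a block.
\end{defin}

The repetitions and pauses serve only to obtain a bound at every time. They make it unlikely that a given iteration falls just after a harmful kick. The acceleration itself comes from the following invariant.

\begin{defin}[Strength]\label{def:strength}
A random schedule of fixed length $T$ has \emph{strength} $H$ if, for every $1$-smooth convex-concave $f$ and every $w$, there is a point $w'$ with $Q(w')\le Q(w)$ such that the GDA iterates from any $z_0$ satisfy
\begin{equation}\label{eq:strength}
\E\Phi(z_T,w')+(A+H)\,\E Q(z_T)+V\le\Phi(z_0,w)+A\,Q(z_0)+H\,Q(w).
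\end{equation}
Here $V=\max_{0\le t\le T}\bigl(\E Q(z_t)-2\E Q(z_T)\bigr)_+$ is the \emph{overshoot}.
\end{defin}

The point $w'$ does not depend on $z_0$. So~\eqref{eq:strength} can be averaged over a random starting point that is independent of the schedule. By convexity, $V$ may then be computed from unconditional expectations. Also, the choice $w=J_{\tau/2}z_0$ has $\Phi(z_0,w)=0$ and $Q(w)\le Q(z_0)$, which gives
\begin{equation}\label{eq:mono}
0\le V\le(A+H)\bigl(Q(z_0)-\E Q(z_T)\bigr).
\end{equation}
In particular, such a schedule does not increase $Q$ in expectation.

\begin{lemma}[Joining lemma]\label{lem:join}
There are absolute constants $A,C_*\ge1$ such that:
\begin{enumerate}
\item[(a)] A run of $j$ short slingshots has strength $j\tau^2/50$.
\item[(b)] If $n\ge1/\tau$ and $\sB$ has strength $H\ge C_*n^2$, then $(\sB,\sL_n,\sB)$ has strength $2H+\tau^2\bigl(\frac{n^2}8+\frac{11n}{200}\bigr)$.
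\end{enumerate}
\end{lemma}

We derive the convergence rates from this lemma in \S\ref{ssec:rate} and \S\ref{ssec:eb}, and prove the lemma in \S\ref{ssec:join}.

\subsection{Convex-concave objectives}\label{ssec:rate}

\begin{theorem}[Stepsizes accelerate GDA]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $f$ be an $L$-smooth convex-concave function, in any dimensions, with a saddle point $z^*$. Run GDA from any $z_0$ with the stepsizes of Definition~\ref{def:schedule} divided by $L$. Then
\[
\E\|\nabla f(z_T)\|^2\le\frac{C\,L^2\|z_0-z^*\|^2}{T^{1+c}}\qquad\text{for every }T\ge1.
\]
\end{theorem}
\begin{proof}
Replacing $f$ by $f/L$, we may assume $L=1$. Let $\rho=\|z_0-z^*\|$.

\emph{Strength grows faster than length.} Since $H_k\ge H_0\ge4C_*/\tau^2$, we have $n_k\ge\frac12\sqrt{H_k/C_*}\ge1/\tau$. By Lemma~\ref{lem:join} and induction, $\sB_k$ has strength $H_k$. With $\gamma=\tau^2/(32C_*)$, the recursion gives
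\[
(2+\gamma)H_k\le H_{k+1}\le2H_k+n_k^2\le3H_k.
\]
Thus $n_k\lesssim3^{k/2}$. Because $T_{k+1}=2T_k+15n_k+1$ and $\sqrt3<2$, we obtain
\begin{equation}\label{eq:growth}
T_k\lesssim2^k,\qquad(2+\gamma)^k\le H_k\lesssim3^k.
\end{equation}

\emph{The ends of the blocks.} The pauses do not affect which points are visited. Let $q_{k,j}$ be the expected value of $Q$ after $j$ copies of $\sB_k$ in phase $k$, and let $q_k=q_{k,0}$. These values are non-increasing along the schedule by~\eqref{eq:mono}. Apply~\eqref{eq:strength} to the successive copies, starting with $w=z^*$. Every comparison point then has $Q=0$. So the non-negative potential $\E[\Phi+AQ]$ starts at no more than $(1+A)\rho^2$, and it drops by at least $H_kq_{k,j}$ during copy $j$ of phase $k$. Hence $3^kH_kq_{k+1}\le(1+A)\rho^2$. Together with $q_0\le\rho^2$, this gives
\begin{equation}\label{eq:qk}
q_k\lesssim\rho^2(6+3\gamma)^{-k}.
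\end{equation}

\emph{An arbitrary time.} Fix $T$ and condition on all the pause lengths. If the step leaving $z_T$ belongs to the pause of phase $k$, the conditional expectation of $Q(z_T)$ is $q_k$. If it belongs to copy $j$ of phase $k$, then by~\eqref{eq:mono} that expectation is at most
\[
2q_{k,j}+(A+H_k)(q_{k,j-1}-q_{k,j}).
\]
The latter event has probability at most $3^{-k}$, because given $U_0,\dots,U_{k-1}$ it occurs for at most one value of $U_k$. Summing over $j$, the contribution of phase $k$ to $\E Q(z_T)$ is at most
\[
\bigl(3+3^{-k}(A+H_k)\bigr)q_k\lesssim q_k.
\]
By~\eqref{eq:growth}, phase $k$ always ends within $O(6^k)$ iterations, so only phases with $6^k\gtrsim T$ contribute. Summing~\eqref{eq:qk} over these phases proves the theorem with $c=\log_6(1+\gamma/2)$.
\end{proof}

\subsection{Objectives with an error bound}\label{ssec:eb}

The next result requires neither strong convexity nor strong concavity.

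\begin{cor}[Linear convergence]\label{cor:eb}
Let $f$ be $L$-smooth and convex-concave, with a non-empty set $Z^*$ of saddle points. Suppose that $\|\nabla f(z)\|\ge(L/\kappa)\dist(z,Z^*)$ for all $z$, where $\kappa\ge1$. For $\eps\in(0,\frac12]$, repeating a suitable block $\sB_k$ gives $\E\dist(z_T,Z^*)^2\le\eps\dist(z_0,Z^*)^2$ after $T=O(\kappa^{2/(1+c)}\log\frac1\eps)$ steps.
\end{cor}
\begin{proof}
Normalize $L=1$, and take $w$ in~\eqref{eq:strength} to be the saddle point nearest to $z_0$. This gives $H_k\kappa^{-2}\,\E\dist(z_{T_k},Z^*)^2\le(1+A)\dist(z_0,Z^*)^2$. For the least $k$ with $(2+\gamma)^k\ge2(1+A)\kappa^2$, each copy of $\sB_k$ therefore halves the expected squared distance. Its length is $T_k\lesssim2^k\lesssim\kappa^{2/\log_2(2+\gamma)}$, and $\log_2(2+\gamma)\ge1+c$.
\end{proof}

\subsection{Proof of the joining lemma}\label{ssec:join}

We use two facts about slingshots, proved in \S\ref{sec:sling}. Both hold for all sufficiently small $\tau$, with implied constants that do not depend on $\tau$.

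\begin{lemma}[Short slingshots]\label{lem:short}
Let $f$ be $2$-smooth and convex-concave, and let $z=z_0,\dots,z_5$ be the iterates of a short slingshot. Then $\cD:=Q(z)-\E Q(z_5)\ge0$, and $\E\|F(z_j)-F(z)\|^2\lesssim\cD$ for all $j$. Moreover, $z_5$ is an implicit step from $z$ with duration $\tau$, parameter $\theta_0=\frac{13}{25}$, and error $O(\tau^2\cD)$. Its direction satisfies $\|G\|^2\ge\E Q(z_5)-O(\cD)$.
\end{lemma}

\begin{lemma}[Long slingshots]\label{lem:long}
Let $n\ge1/\tau$ and $\ell=3n\tau$. Run $\sL_n$ from $z$, and let $z^{\rm I},z^{\rm II},z^{\rm III}$ be the iterates at the ends of its three stages. Put $g=F(J_\ell z)$ and $\cE=\cE_\ell(z)$.
\begin{enumerate}
\item[(a)] $\E\|z^{\rm III}-J_\ell z\|^2\lesssim\ell^2\cE$.
\item[(b)] $\E Q(z^{\rm I})\ge\|g\|^2-O(\cE)$, while $\E Q(z^{\rm II})$ and $\E Q(z^{\rm III})$ are at most $\|g\|^2+O(\ell^2\cE)$. Every iterate of $\sL_n$ has $\E Q\le2\|g\|^2+O(\ell^2\cE)$.
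\item[(c)] Conditionally on stage 1, $z^{\rm II}$ is an implicit step from $z^{\rm I}$ with duration $n\tau$ and parameter $\theta_n=\frac58+\frac3{200n}$. Its error and direction satisfy $\E R\lesssim\ell^2\cE$ and $\E\|G\|^2\ge\|g\|^2-O(\cE)$.
\end{enumerate}
\end{lemma}

Fix a value of $\tau$ for which both lemmas hold, and write $\eta_0=\tau^2/50$.

\paragraph{Proof of Lemma~\ref{lem:join}(a).} Combine Lemma~\ref{lem:short} with Lemma~\ref{lem:implicit} for $m=\tau$. One short slingshot then satisfies
\[
\E\Phi(z_5,w')+\eta_0\E Q(z_5)\le\Phi(z,w)+\eta_0Q(w)+C\cD.
\]
Sum this over the run, which has length $T=5j$. From one slingshot to the next, neither $\E Q(z)$ nor $Q(w)$ increases, and the terms $\E\cD$ telescope. For the final comparison point $w'$ we get
\[
\E\Phi(z_T,w')+j\eta_0\E Q(z_T)\le\Phi(z_0,w)+j\eta_0Q(w)+C\bigl(Q(z_0)-\E Q(z_T)\bigr).
\]
Lemma~\ref{lem:short} also gives $\E Q(z_t)\le2Q(z_0)+C(Q(z_0)-\E Q(z_T))$ for every $t$, so $V\lesssim Q(z_0)-\E Q(z_T)$. Hence~\eqref{eq:strength} holds for a sufficiently large $A$, which we now fix.\qed

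\paragraph{Proof of Lemma~\ref{lem:join}(b).} Label the junctions of the joined schedule as
\[
z^{(0)}\xrightarrow{\ \sB\ }z^{(1)}\xrightarrow{\text{stage 1}}z^{\rm I}\xrightarrow{\text{kick, stage 2}}z^{\rm II}\xrightarrow{\text{stage 3}}z^{\rm III}\xrightarrow{\ \sB\ }z^{(2)}.
\]
Let $Q_0,Q_1,Q_{\rm I},Q_{\rm II},Q_{\rm III},Q_2$ be the expected values of $Q$ at these points. Put
\[
N=\E Q(J_\ell z^{(1)}),\qquad\bar\cE=Q_1-N\ge0,\qquad\Lambda=Q_1-Q_2.
\]
We apply Lemma~\ref{lem:long} conditionally on $z^{(1)}$ and then average. This replaces $\|g\|^2$ by $N$ and $\cE$ by $\bar\cE$. Below, $C$ may depend on $A$ but not on $C_*$.

\emph{Step 1: the gradient norm decreases.} Condition on everything before the second copy of $\sB$. Apply~\eqref{eq:strength} to that copy with $w=J_{\tau/2}J_\ell z^{(1)}$. This point has $Q(w)\le Q(J_\ell z^{(1)})$ and $\Phi(z^{\rm III},w)=\|z^{\rm III}-J_\ell z^{(1)}\|^2$. By Lemma~\ref{lem:long}(a,b),
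\[
(A+H)Q_2\le\E\|z^{\rm III}-J_\ell z^{(1)}\|^2+AQ_{\rm III}+HN\le(A+H)N+Cn^2\bar\cE.
\]
For large $C_*$ it follows that
\begin{equation}\label{eq:drop}
Q_2\le N+\bar\cE/2,\qquad\text{and so}\qquad0\le\bar\cE\le2\Lambda.
\end{equation}

\emph{Step 2: the decrease pays for the errors.} Now let $w_0$ be arbitrary. Apply the hypothesis to both copies of $\sB$, and part (a) to stages 1 and 3. Apply Lemmas~\ref{lem:implicit} and~\ref{lem:long}(c) to the kick and stage 2, with $\eta=(\theta_n-\frac12)n^2\tau^2$. This produces deterministic comparison points $w_0,w_1,w_{\rm I},w_{\rm II},w_{\rm III},w_2$ with non-increasing values of $Q$. Write $\Phi_0,\dots,\Phi_2$ for the expected values of $\Phi$ at the six junctions, and $V_1,V_2$ for the overshoots of the two copies of $\sB$. Then
\begin{align*}
\Phi_1+(A+H)Q_1+V_1&\le\Phi_0+AQ_0+HQ(w_0),\\
\Phi_{\rm I}+(A+n\eta_0)Q_{\rm I}&\le\Phi_1+AQ_1+n\eta_0Q(w_0),\\
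\Phi_{\rm II}+\eta N&\le\Phi_{\rm I}+\eta Q(w_0)+n^2\bigl(Q(w_0)-Q(w_{\rm II})\bigr)+Cn^2\bar\cE,\\
\Phi_{\rm III}+(A+n\eta_0)Q_{\rm III}&\le\Phi_{\rm II}+AQ_{\rm II}+n\eta_0Q(w_0),\\
\Phi_2+(A+H)Q_2+V_2&\le\Phi_{\rm III}+AQ_{\rm III}+HQ(w_{\rm II}).
\end{align*}
Let $H'=2H+2n\eta_0+\eta$, which is the claimed strength. Add the five inequalities. Since $H\ge n^2$, the terms involving comparison gradients total at most $H'Q(w_0)$. By Lemma~\ref{lem:long}(b), $A(Q_{\rm II}-Q_{\rm I})\le Cn^2\bar\cE$. Thus
\begin{multline*}
\Phi_2+AQ_2+\bigl[HQ_1+n\eta_0Q_{\rm I}+\eta N+n\eta_0Q_{\rm III}+HQ_2\bigr]+V_1+V_2\\
\le\Phi_0+AQ_0+H'Q(w_0)+Cn^2\bar\cE.
\end{multline*}
Inside the bracket, $Q_1=Q_2+\Lambda$, and $Q_{\rm III}\ge Q_2$ by~\eqref{eq:mono}. Both $N$ and $Q_{\rm I}$ are at least $Q_2-C\bar\cE$, by~\eqref{eq:drop} and Lemma~\ref{lem:long}(b). Using $\bar\cE\le2\Lambda$, we conclude that
\begin{equation}\label{eq:joined}
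\Phi_2+(A+H')Q_2+V_1+V_2+(H-Cn^2)\Lambda\le\Phi_0+AQ_0+H'Q(w_0).
\end{equation}

\emph{Step 3: the overshoot.} The quantity $\E Q(z_t)-2Q_2$ is at most $V_1+2\Lambda$ in the first copy of $\sB$, and at most $V_2$ in the second. Within $\sL_n$ it is at most $2N-2Q_2+Cn^2\bar\cE\le Cn^2\Lambda$, by Lemma~\ref{lem:long}(b) and $N\le Q_1$. So the joined schedule has overshoot at most $V_1+V_2+Cn^2\Lambda$. For large $C_*$, \eqref{eq:joined} now implies~\eqref{eq:strength} with strength $H'$.\qed

\section{Analysis of the slingshots}\label{sec:sling}

It remains to prove Lemmas~\ref{lem:short} and~\ref{lem:long}. Implied constants in this section never depend on $\tau$. We assume nothing about second derivatives, so in place of a Taylor expansion we use a model of $F$ built from its values at two points.

\subsection{A two-point model}

Fix points $z^0,z^1$, write $F^i=F(z^i)$, and set
\[
d=z^1-z^0,\qquad\delta=\|F^1-F^0\|,\qquad D=\ip{F^1-F^0}d\ge0.
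\]
A superscript in $[0,1]$ denotes linear interpolation. For example, $x^r=(1-r)x^0+rx^1$ and $F_x^s=(1-s)F_x^0+sF_x^1$. For \emph{clocks} $(r,s)\in[0,1]^2$ define
\[
z^{r,s}=(x^r,y^s),\qquad F^{r,s}=(F_x^s,F_y^r).
\]
The clocks are exchanged in $F^{r,s}$, as they would be for a bilinear objective. Note that $F^{r,s}$ is within $\delta$ of both $F^0$ and $F^1$.

A \emph{sample} consists of clocks $(r,s)$, a point $z=z^{r,s}+e$, and an $\eps$-gradient $G$ at $z$. We call $e$ its \emph{deviation} and define its \emph{slack} as
\begin{equation}\label{eq:K}
K=D+\eps+\ip{G-F^1}e+\delta\|e\|.
\end{equation}

\begin{lemma}[Two-point model]\label{lem:model}
Let $f$ be $L$-smooth and convex-concave.
\begin{enumerate}
\item[(a)] $\|F(z^{r,s}+e)-F^{r,s}\|\le\sqrt{2LD}+L\|e\|$.
\item[(b)] Every sample has $K\ge0$, and
\[
\min\{r,1-r\}\,|\ip{G_x-F_x^s}{d_x}|\le K,\qquad\min\{s,1-s\}\,|\ip{G_y-F_y^r}{d_y}|\le K.
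\]
\item[(c)] Let $\E_1,\E_2$ denote averages over two finitely supported distributions of samples. Suppose that $r\in[\frac18,\frac78]$ under the first and $s\in[\frac18,\frac78]$ under the second, except that both may include the sample $z=z^0$, $G=F^0$ with clocks $(0,0)$. Set
\[
\bar r=\E_2r,\qquad\bar s=\E_1s,\qquad\bar e=(\E_2e_x,\E_1e_y),\qquad\bar G=(\E_1G_x,\E_2G_y).
\]
Then $\bar G$ is an $\bar\eps$-gradient at $\bar z=z^{\bar r,\bar s}+\bar e$, where
\[
\bar\eps=D+\|\bar G-F^1\|\,\|\bar e\|+9\E_1K+9\E_2K.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Define the affine functions
\begin{align*}
\phi_s(u)&=(1-s)\bigl[f(z^0)+\ip{F_x^0}{u-x^0}\bigr]+s\bigl[f(z^1)+\ip{F_x^1}{u-x^1}\bigr],\\
\psi_r(v)&=(1-r)\bigl[f(z^0)-\ip{F_y^0}{v-y^0}\bigr]+r\bigl[f(z^1)-\ip{F_y^1}{v-y^1}\bigr].
\end{align*}
Their gradients are $F_x^s$ and $-F_y^r$. By convexity-concavity, $\phi_s(u)\le f(u,y^s)$ and $\psi_r(v)\ge f(x^r,v)$ for all $u,v$. The difference $\psi_r(y^s)-\phi_s(x^r)$ is therefore non-negative, and it is affine in each clock. It vanishes at $(0,0)$ and $(1,1)$, and its values at $(1,0)$ and $(0,1)$ sum to $D$. Hence
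\begin{equation}\label{eq:sandwich}
0\le\psi_r(y^s)-\phi_s(x^r)\le D.
\end{equation}

(a) A non-negative $L$-smooth function $\chi$ satisfies $\|\nabla\chi\|^2\le2L\chi$. Apply this to $f(\cdot,y^s)-\phi_s$ at $x^r$ and to $\psi_r-f(x^r,\cdot)$ at $y^s$. Adding the results and using~\eqref{eq:sandwich} gives $\|F(z^{r,s})-F^{r,s}\|^2\le2LD$. Lipschitz continuity of $F$ accounts for $e$.

(b) For any $r'\in[0,1]$, \eqref{eq:epsgrad} and~\eqref{eq:sandwich} give
\[
\ip G{z-z^{r',s}}+\eps\ge\phi_s(x)-\psi_{r'}(y)\ge\ip{F^{r',s}}{z-z^{r',s}}-D.
\]
Since $z-z^{r',s}=((r-r')d_x,0)+e$, this rearranges to
\[
(r'-r)\ip{G_x-F_x^s}{d_x}\le D+\eps+\ip{G-F^{r',s}}e\le K.
\]
Take $r'=r$, $0$, and $1$. The bound for $y$ is symmetric.

(c) Take a sample from the first distribution and apply~\eqref{eq:epsgrad} at $w=(u,y^s)$:
\begin{align*}
f(u,y)&\ge\phi_s(x)+\ip{G_x}{u-x}-\ip{G_y}{e_y}-\eps\\
&=\phi_s(x^{\bar r})+\ip{G_x}{u-x^{\bar r}}-\ip{G_x-F_x^s}{(r-\bar r)d_x+e_x}-\ip{G_y}{e_y}-\eps\\
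&\ge\phi_s(x^{\bar r})+\ip{G_x}{u-x^{\bar r}}-\ip{F_y^1}{e_y}-9K.
\end{align*}
The last line uses two bounds. First, $|\ip{G_x-F_x^s}{d_x}|\le8K$ by (b); for the exceptional sample this term is zero. Second, $\ip{G_x-F_x^s}{e_x}+\ip{G_y-F_y^1}{e_y}+\eps\le K$ by~\eqref{eq:K}. Now average. Since $\bar y=\E_1y$, $f(u,\cdot)$ is concave, and $\phi_s$ is affine in $s$,
\[
f(u,\bar y)\ge\phi_{\bar s}(x^{\bar r})+\ip{\bar G_x}{u-\bar x+\bar e_x}-\ip{F_y^1}{\bar e_y}-9\E_1K.
\]
The symmetric argument gives
\[
-f(\bar x,v)\ge-\psi_{\bar r}(y^{\bar s})+\ip{\bar G_y}{v-\bar y+\bar e_y}-\ip{F_x^1}{\bar e_x}-9\E_2K.
\]
Adding these and using~\eqref{eq:sandwich}, we find for all $w=(u,v)$ that
\[
f(\bar x,v)-f(u,\bar y)\le\ip{\bar G}{\bar z-w}+D-\ip{\bar G-F^1}{\bar e}+9\E_1K+9\E_2K.\qedhere
\]
\end{proof}

\subsection{Short slingshots: proof of Lemma~\ref{lem:short}}

Give $z_j$ the clocks $(r_j,s_j)=\frac1\tau\sum_{i<j}(\alpha_i,\beta_i)$. For $j=0,\dots,5$ these are
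\[
(0,0),\quad(\tfrac15,\tfrac15),\quad(\tfrac25,\tfrac25),\quad(\tfrac35,\tfrac35),\quad(\tfrac{3-2\sigma}5,\tfrac{3+2\sigma}5),\quad(1,1).
\]

\paragraph{The gradient norm decreases.} For each value of $\sigma$, use the model with $z^0=z$ and $z^1=z_5$. Let $\Delta=F(z_5)-F(z)$ and $M=\max_j\|F(z_j)-F(z)\|$. Let $S=\E[\|\Delta\|^2+D/\tau]$. As there are only two outcomes, each has $\|\Delta\|^2+D/\tau\le2S$. The update rule gives
\begin{equation}\label{eq:zj}
z_j=z-\tau\bigl(r_jF_x(z),\,s_jF_y(z)\bigr)+O(\tau M),
\end{equation}
so every deviation is $O(\tau M)$. Lemma~\ref{lem:model}(a) then shows $M\lesssim\|\Delta\|+\sqrt D+\tau M$. For small $\tau$ this implies $M\lesssim\sqrt S$, and hence $F(z_j)=F^{r_j,s_j}+O(\sqrt{\tau S})$. Substituting into the updates,
\[
(z-z_5)/\tau=F(z)+(\theta_x\Delta_x,\theta_y\Delta_y)+O(\sqrt{\tau S}),
\]
where
\[
\theta_x=\frac1\tau\sum_{j<5}\alpha_js_j=\frac{13+4\sigma}{25},\qquad\theta_y=\frac1\tau\sum_{j<5}\beta_jr_j=\frac{13-4\sigma}{25}.
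\]
Take the inner product with $\Delta$, and use $Q(z)-Q(z_5)=-2\ip\Delta{F(z)}-\|\Delta\|^2$. This gives
\[
Q(z)-Q(z_5)=\frac{2D}\tau+\frac{\|\Delta\|^2}{25}+\frac{8\sigma}{25}\bigl(\|\Delta_x\|^2-\|\Delta_y\|^2\bigr)+O(\sqrt\tau\,S).
\]
By~\eqref{eq:zj}, the two values of $z_5$ differ by $O(\tau\sqrt S)$, and therefore so do the two values of $\Delta$. The term containing $\sigma$ thus has mean $O(\tau S)$. For small $\tau$ we conclude that $\cD\ge S/50$. This proves $\cD\ge0$ and $M^2\lesssim\cD$.

\paragraph{The step is implicit.} Write $z_j^\pm$ for the iterates when $\sigma=\pm1$. The fourth step has mean zero, because $z_3$ does not depend on $\sigma$. So the direction $G=(z-\E z_5)/\tau$ is given by
\[
G_x=\tfrac15\sum_{j<3}F_x(z_j)+\tfrac25F_x(z_4^+),\qquad G_y=\tfrac15\sum_{j<3}F_y(z_j)+\tfrac25F_y(z_4^-).
\]
Now use the single model $z^0=z$, $z^1=z_5^+$ for the iterates of both outcomes, with their exact gradients. By~\eqref{eq:zj}, all deviations are $O(\tau\sqrt S)$, so all slacks are $O(\tau S)$. The two averages above satisfy the hypothesis of Lemma~\ref{lem:model}(c), since apart from $z_0$ the relevant clocks are $\frac15,\frac25,\frac15$. They have
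\[
\bar r=\bar s=\tfrac15\bigl(0+\tfrac15+\tfrac25\bigr)+\tfrac25=\theta_0.
\]
Also $G=F(z)+O(\sqrt S)$. Hence $G$ is an $O(\tau S)$-gradient at a point $\bar z=z-\theta_0\tau G+O(\tau\sqrt S)$. By~\eqref{eq:zj}, $\Var z_5\lesssim\tau^2S$. The error is therefore $O(\tau^2\cD)$.

Finally, in each outcome $\bar z-z_5=(1-\theta_0)\tau F(z_5)+O(\tau\sqrt S)$. So~\eqref{eq:epsmon} at $w=z_5$ gives $\ip{G-F(z_5)}{F(z_5)}\ge-O(S)$, which implies $\|G\|^2\ge Q(z_5)-O(S)$.\qed

\subsection{Long slingshots: proof of Lemma~\ref{lem:long}}

Use the model with $z^0=z$ and $z^1=J_\ell z$. Then $\ell\ge3$, and by~\eqref{eq:E},
\[
F^1=g,\qquad d=-\ell g,\qquad\delta^2\le\cE,\qquad D=\ell\ip{F^0-g}g\le\ell\cE/2.
\]
The clocks of an iterate are the sums of the preceding stepsizes, divided by $\ell$. They always lie in $[0,1]^2$. They equal $(\frac13,\frac13)$, $(\frac23,\frac23)$, and $(1,1)$ at the ends of the three stages, and lie in $[\frac16,\frac23]^2$ throughout stage 2. A GDA step changes the deviation $e$ by
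\begin{equation}\label{eq:de}
-\bigl(\alpha(F_x-g_x),\ \beta(F_y-g_y)\bigr),
\end{equation}
where $F$ is evaluated at the current iterate. By Lemma~\ref{lem:model}(a), each iterate, viewed as a sample with its exact gradient, satisfies
\begin{equation}\label{eq:crude}
\|F-g\|^2+K\lesssim\ell\cE+\|e\|^2.
\end{equation}
Our first goal is to show that $\E\|e\|^2\lesssim\ell^2\cE$ throughout.

\paragraph{Step 1: one short slingshot.} Consider a short slingshot from $\zeta$ to $\zeta'$ at speeds $(a,b)\in[\frac12,\frac32]^2$, and condition on the past. Let $W=\operatorname{diag}(aI,bI)$ and $\|p\|_W^2=\ip p{Wp}$. In the coordinates $W^{-1/2}z$, this is a short slingshot at speeds $(1,1)$ on a $2$-smooth convex-concave function. Lemma~\ref{lem:short} therefore shows that
\[
\cD:=\|F(\zeta)\|_W^2-\E\|F(\zeta')\|_W^2\ge0,\qquad\E\zeta'=\zeta-\tau WG,
\]
where $G$ is an $\eps$-gradient at a point $\hat z=\zeta-\theta_0\tau WG+\xi$, and
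\begin{equation}\label{eq:small}
\Var\zeta'+\|\xi\|^2+\tau\eps\lesssim\tau^2\cD.
\end{equation}
Make $\hat z$ a sample by giving it the clocks of $\zeta$ plus $\theta_0\tau(a,b)/\ell$. Let $\hat e$ and $\hat K$ be its deviation and slack. Let $e,e'$ be the deviations of $\zeta,\zeta'$, and put $P=G-g$. Then
\begin{equation}\label{eq:ehat}
\E e'=e-\tau WP,\qquad\hat e=e-\theta_0\tau WP+\xi=(1-\theta_0)e+\theta_0\E e'+\xi.
\end{equation}
Expanding the square and using $2\theta_0-1=\frac1{25}$,
\[
\E\|e'\|_{W^{-1}}^2\le\|e\|_{W^{-1}}^2-2\tau\ip P{\hat e}-\frac{\tau^2}{25}\|P\|_W^2+2\tau\ip P\xi+2\Var\zeta'.
\]
By~\eqref{eq:K} and~\eqref{eq:ehat},
\[
-\ip P{\hat e}\le-\hat K+D+\eps+\delta\bigl(\|e\|+\tau\|P\|+\|\xi\|\bigr).
\]
We bound the cross terms by Young's inequality:
\begin{align*}
2\tau\delta\|e\|&\le\tfrac1n\|e\|_{W^{-1}}^2+Cn\tau^2\delta^2,\\
2\tau^2\delta\|P\|+2\tau\delta\|\xi\|+2\tau\ip P\xi&\le\tfrac{\tau^2}{25}\|P\|_W^2+C\bigl(\tau^2\delta^2+\|\xi\|^2\bigr).
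\end{align*}
Since $\tau D+n\tau^2\delta^2\le\tau\ell\cE$, these bounds and~\eqref{eq:small} yield
\begin{equation}\label{eq:onestep}
\E\|e'\|_{W^{-1}}^2+2\tau\hat K\le\bigl(1+\tfrac1n\bigr)\|e\|_{W^{-1}}^2+C\tau\ell\cE+C\tau^2\cD.
\end{equation}

\paragraph{Step 2: one stage.} The matrix $W$ is fixed during a stage. Let $\zeta_i$ be the iterate after $i$ short slingshots of the stage, and let $e_i$ be its deviation. The subscript $i$ also marks the quantities of Step 1 for the slingshot that starts at $\zeta_i$. Let $j\le n$, and in stage 3 require $j\le n-1$. Iterate~\eqref{eq:onestep}, using $\hat K_i,\cD_i\ge0$ and $(1+\frac1n)^n\le3$:
\begin{equation}\label{eq:gronwall}
\E\|e_j\|^2+\tau\sum_{i<j}\E\hat K_i\lesssim\E\|e_0\|^2+\ell^2\cE+\tau^2\sum_{i<j}\E\cD_i.
\end{equation}
The last sum telescopes to $\E\|F(\zeta_0)\|_W^2-\E\|F(\zeta_j)\|_W^2$. To bound it, write at each of these two points
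\begin{equation}\label{eq:split}
\|F\|_W^2=\|g\|_W^2+2\ip{F^{r,s}-g}{Wg}+2\ip{F-F^{r,s}}{Wg}+\|F-g\|_W^2.
\end{equation}
The first term cancels. The second term equals
\[
2a(1-s)\ip{F_x^0-g_x}{g_x}+2b(1-r)\ip{F_y^0-g_y}{g_y}.
\]
From $\zeta_0$ to $\zeta_j$ the clocks advance by $j\tau(a,b)/\ell$, so this term decreases by exactly $2ab\frac{j\tau}\ell\ip{F^0-g}g\le\cE$. The third term vanishes at the initial point $z$. At every other point under consideration, both clocks are at least $\tau/\ell$ away from $0$ and $1$. There the third term is $O(K/\tau)$ in absolute value, by Lemma~\ref{lem:model}(b) and $d=-\ell g$. Both $K$ and the fourth term are controlled by~\eqref{eq:crude}. Altogether,
\[
\tau^2\sum_{i<j}\E\cD_i\lesssim\tau\bigl(\ell\cE+\E\|e_0\|^2+\E\|e_j\|^2\bigr).
\]
For small $\tau$, the term $\E\|e_j\|^2$ can be absorbed into the left side of~\eqref{eq:gronwall}. Hence
\begin{equation}\label{eq:stage}
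\E\|e_j\|^2+\tau\sum_{i<j}\E\hat K_i+\tau^2\sum_{i<j}\E\cD_i\lesssim\E\|e_0\|^2+\ell^2\cE.
\end{equation}

\paragraph{Step 3: the kick.} Stage 1 starts with zero deviation, so $\E\|e^{\rm I}\|^2\lesssim\ell^2\cE$. We have $z^{\rm I}-z^1=\frac23\ell g+e^{\rm I}$. Monotonicity between $z^{\rm I}$ and $z^1$ gives $\ip{F(z^{\rm I})-g}g\ge-\frac3{2\ell}\|F(z^{\rm I})-g\|\,\|e^{\rm I}\|$, and therefore
\[
Q(z^{\rm I})\ge\|g\|^2+\tfrac12\|F(z^{\rm I})-g\|^2-\tfrac9{2\ell^2}\|e^{\rm I}\|^2.
\]
This proves the lower bound in (b). On the other hand, $\E Q(z^{\rm I})\le Q(z)=\|g\|^2+\cE$ by Lemma~\ref{lem:short}. Comparing the two bounds shows that
\[
\E\|F(z^{\rm I})-g\|^2\lesssim\cE.
\]
By~\eqref{eq:de}, the kick changes the deviation by a vector of norm $h\|F(z^{\rm I})-g\|$, where $h=\ell/6$. So stage 2 starts with $\E\|e_0\|^2\lesssim\ell^2\cE$. By~\eqref{eq:stage}, so does stage 3. The right side of~\eqref{eq:stage} is thus $O(\ell^2\cE)$ in all three stages.

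\paragraph{Step 4: parts (a) and (b).} Every iterate of $\sL_n$, including the last, is reached from a point covered by~\eqref{eq:stage} in at most five steps with $|\alpha|,|\beta|\le1$. By~\eqref{eq:de} and~\eqref{eq:crude}, every iterate therefore satisfies
\begin{equation}\label{eq:all}
\E\|e\|^2+\E\|F-g\|^2\lesssim\ell^2\cE.
\end{equation}
This proves (a) and the last claim of (b). The points $z^{\rm II}$ and $z^{\rm III}$ have the form $z^0-r\ell g+e$ with $r\ge\frac23$. At either point, monotonicity against $z^0$ gives $\ip{F-F^0}g\le\frac3{2\ell}\|F-F^0\|\,\|e\|$. Insert this into
\[
\|F\|^2=\|g\|^2+2\ip{F-F^0}g+2\ip{F^0-g}g+\|F-g\|^2,
\]
and use~\eqref{eq:E} and~\eqref{eq:all}. This gives the remaining bounds in (b).

\paragraph{Step 5: part (c).} Let $\E'$ denote expectation conditional on stage 1, and put $m=n\tau$. For $0\le i<n$, let $(\hat z_i,G_i)$ be the samples that Step 1 provides in stage 2. Their clocks lie in $[\frac16,\frac23]$ and equal
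\[
r_i=\frac13-\frac\sigma6+\frac{a(i+\theta_0)}{3n},\qquad s_i=\frac13+\frac\sigma6+\frac{b(i+\theta_0)}{3n},\qquad\text{where }(a,b)=\Bigl(1+\frac\sigma2,1-\frac\sigma2\Bigr).
\]
Since $\E'a=\E'b=1$, we can define two probability distributions on these samples by
\[
\E_1X=\frac1n\sum_{i<n}\E'[aX_i],\qquad\E_2X=\frac1n\sum_{i<n}\E'[bX_i].
\]
The kick has conditional mean zero. The direction of the move from $z^{\rm I}$ to $z^{\rm II}$ is therefore
\[
G=\frac{z^{\rm I}-\E'z^{\rm II}}m=\frac1n\sum_{i<n}\E'[WG_i],
\]
which is the vector $\bar G$ of Lemma~\ref{lem:model}(c). Using $\E'[a\sigma]=-\E'[b\sigma]=\frac12$ and $ab=\frac34$, we compute
\[
\bar r=\bar s=\frac13+\frac1{12}+\frac14\Bigl(\frac12+\frac1{50n}\Bigr)=\frac{1+\theta_n}3.
\]
By Lemma~\ref{lem:model}(c), $G$ is an $\bar\eps$-gradient at $\bar z=z^{\bar r,\bar r}+\bar e$. The definitions, together with $a+b=2$, give
\begin{align*}
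m(G-g)&=e^{\rm I}-\E'e^{\rm II},\\
\bar z-(z^{\rm I}-\theta_nmG)&=\bar e-e^{\rm I}+\theta_nm(G-g),\\
m\bar\eps&=mD+\|m(G-g)\|\,\|\bar e\|+18\tau\sum_{i<n}\E'\hat K_i.
\end{align*}
Also, the conditional variance of $z^{\rm II}$ is at most $\E'\|e^{\rm II}\|^2$. By~\eqref{eq:ehat}, \eqref{eq:small}, and~\eqref{eq:stage}, each $\E\|\hat e_i\|^2$ is $O(\ell^2\cE)$. Jensen's inequality then gives $\E\|\bar e\|^2\lesssim\ell^2\cE$. With~\eqref{eq:stage} and~\eqref{eq:all}, all three parts of the error have expectation $O(\ell^2\cE)$. That is, $\E R\lesssim\ell^2\cE$.

Finally, $\bar z-z^1=(1-\bar r)\ell g+\bar e$, and $(1-\bar r)\ell\ge m$. Applying~\eqref{eq:epsmon} at $w=z^1$ yields
\[
\|G\|^2\ge\|g\|^2+2\ip{G-g}g\ge\|g\|^2-\frac2{m^2}\bigl(m\bar\eps+\|m(G-g)\|\,\|\bar e\|\bigr).
\]
Since $m=\ell/3$, taking expectations gives $\E\|G\|^2\ge\|g\|^2-O(\cE)$.\qed

\section{Discussion}

Stepsizes alone take GDA polynomially beyond the rate $1/T$ on the full class of smooth convex-concave problems. We close with three questions.

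\paragraph{The optimal exponent.} By Theorem~\ref{thm:main} and the lower bound of~\cite{YR}, the remaining gap is between exponents $1+c$ and $2$. Our recursion keeps $\ell^2$ a small fraction of the strength already achieved, and this is why $c$ is small. Sharper forms of Lemma~\ref{lem:long} would increase it. We do not know whether the exponent $2$, which GDA attains on quadratics~\cite{SA}, is attainable in general.

\paragraph{The role of randomness.} The random sign gives the kick mean zero. As a result, the expected displacement is an average of gradients with non-negative weights, which is what Lemma~\ref{lem:model}(c) needs. A deterministic kick would put a negative weight on one gradient. Can a deterministic schedule also accelerate on the full smooth convex-concave class?

\paragraph{Constraints and noise.} A long kick may leave a feasible set, and it multiplies any gradient error by its length. Our analysis covers neither projections nor inexact gradients. It would be useful to know how much acceleration survives in those settings.

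\end{document}
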